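# THE PREDICTION HORIZON FOR SAMPLE COVERAGE

Claude

*Autonomous unpublished manuscript*

Zhang and Zhang [*Ann. Statist.* **37** (2009) 2582–2595] showed that Good's estimator of the missing mass can be asymptotically normal and ratio consistent when singletons are a vanishing fraction of the sample. This paper determines how far these conclusions extend to the missing mass after $m$ further draws. Let $a$ and $k$ be the expected numbers of singletons and of distinct species in $n$ draws, with $a\to\infty$, $a=o(n)$ and $(\log k)^3=O(a)$. In the worst case over such populations, the prediction error can be made negligible relative to the current missing mass if and only if $m=o\{n(\log a)^{3/2}/(\log k)^{1/2}\}$. Over populations whose Zhang–Zhang variance is at least of order $n^\gamma$, $0<\gamma<1$, the order of precision of Good's estimator can be retained if and only if $t^2n^{(1-\gamma)t^2}$ is bounded, where $t=m/n$. Both lower bounds use only populations that satisfy the central limit theorem, and both have versions for populations that do not change with $n$.

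*Key words and phrases.* Sample coverage, Turing's formula, unseen species, lower bound.

**1. Introduction.** Let individuals be drawn independently from a population in which species $i$ has probability $p_i$. We speak of an *array* if $\mathbf p=(p_i,i\ge1)$ may depend on the sample size $n$, and of a *fixed* population otherwise. Let $X_i(l)$ count species $i$ in the first $l$ draws. The missing mass, the number of species seen $j$ times and the number of observed species are

$$(1.1)\qquad Q_l=\sum_ip_iI\{X_i(l)=0\},\qquad F_j=\sum_iI\{X_i(n)=j\},\qquad K_n=\sum_{j\ge1}F_j .$$

With $\lambda_i=np_i$, put

$$(1.2)\qquad a_n=\sum_i\lambda_ie^{-\lambda_i},\qquad k_n=\sum_i(1-e^{-\lambda_i}),\qquad s_n^2=\sum_i\lambda_i(1+\lambda_i)e^{-\lambda_i}.$$

Then $a_n\le k_n\le n$. The first two quantities differ from $EF_1$ and $EK_n$ by $O(1)$.

Good [7] estimated $Q_n$ by $F_1/n$, and Esty [5] proved asymptotic normality when $EF_1$ is proportional to $n$. Zhang and Zhang [15] removed this restriction. Assuming $\limsup EF_1/n<1$, they proved that

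$$(1.3)\qquad \frac{F_1-nQ_n}{\{EF_1(1-EF_1/n)+2EF_2\}^{1/2}}\xrightarrow{\rm D}N(0,1)$$

if and only if $s_n\to\infty$ and $s_n^{-2}\sum_i\lambda_i^2e^{-\lambda_i}I\{\lambda_i>\varepsilon s_n\}\to0$ for all $\varepsilon>0$. The error of Good's estimator is then $O_P(s_n/n)$, and they showed that it is also $o_P(Q_n)$. Chang and Grabchak [2] treat Turing's estimators of higher order.

An investigator deciding whether to continue sampling needs the future missing mass $Q_{n+m}$. A *predictor* $T_n$ is any function, possibly randomized, of the first $n$ draws. We ask for which $m=m_n$ the two conclusions of [15] survive, in the forms

$$(1.4)\qquad T_n-Q_{n+m}=o_P(Q_n),$$

$$(1.5)\qquad T_n-Q_{n+m}=O_P(s_n/n).$$

Property (1.4) says that we can predict what fraction of the missing mass the additional draws will uncover.

Earlier work on extrapolation mostly concerns the number $U_{n,m}$ of new species in the additional draws. It begins with Good and Toulmin [8] and Efron and Thisted [3]. The closest result to ours is that of Orlitsky, Suresh and Wu [10]: the rate $U_{n,m}/m$ can be predicted with uniformly vanishing absolute error exactly when $m=o(n\log n)$. Polyanskiy and Wu [11] found the minimax rate for fixed $m/n$ up to logarithms. Eriksson [4] sharpened the logarithms and proved a central limit theorem for the Good–Toulmin predictor under Poisson sampling. Favaro and Naulet [6] extrapolate much further under a quantitative power-law assumption.

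The distribution-free lower bounds in these papers concern absolute error in the worst case. They do not address the regime opened by [15], in which $Q_n\to0$ and even the predictor zero has vanishing absolute error. Mossel and Ohannessian [9] showed that (1.4) cannot hold for all populations when $m=0$. Our question concerns populations for which [15] has already settled the case $m=0$ positively.

We give a necessary and sufficient condition for each of (1.4) and (1.5), over the classes of populations specified below. One might expect the horizon $n\log n$ of [10] to become $n\log a_n$. For (1.4) it is shorter by the factor $(\log a_n/\log k_n)^{1/2}$. In particular, if only a lower bound on $a_n$ is assumed, predicting the effect of doubling the sample requires the logarithm of that bound to grow faster than $(\log n)^{1/3}$.

Section 2 states and proves the theorems. Section 3 works out the horizons for several families. The Appendix contains the proofs of the lemmas.

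**2. Main results and proofs.**

2.1. *Main results.* Throughout, $m=m_n\ge1$ is nonrandom and $t=m/n$. Define

$$(2.1)\qquad H(a,k)=\frac{(\log a)^{3/2}}{(\log k)^{1/2}},$$

and consider arrays for which

$$(2.2)\qquad a_n\to\infty,\qquad(\log k_n)^3=O(a_n).$$

For the upper bound we use the Poisson smoothing of [10], with a different tuning:

$$(2.3)\qquad \widetilde Q_{n,m}=\frac1n\sum_{j\ge1}j(-t)^{j-1}P\{\mathrm{Poisson}(\kappa/t)\ge j\}F_j .$$

Here $\kappa$ is the largest integer power of $2$ not exceeding $H(F_1,K_n)/1000$, and $\kappa=1$ if $F_1\le1$.

THEOREM 1. *There are absolute constants $c,C>0$ with the following properties.*

(i) *For every array satisfying* (2.2),

$$\frac{\widetilde Q_{n,m}-Q_{n+m}}{Q_n}=O_P\big(e^{-cH(a_n,k_n)/t}+a_n^{-1/4}\big).$$

(ii) *Let $a=a(n)$ and $k=k(n)$ be sequences with*

$$(2.4)\qquad a\to\infty,\qquad a=o(n),\qquad a\le k\le n,\qquad(\log k)^3=O(a).$$

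*Put $\varepsilon_n=\exp[-C\{1+H(a,k)/t\}]$ and suppose $\varepsilon_n\ge a^{-1/4}$. For every predictor there is an array with $a_n/a\to1$ and $k_n=O(k)$ such that*

$$\liminf_{n\to\infty}P\{|T_n-Q_{n+m}|>\varepsilon_nQ_n\}\ge1/2 .$$

*Consequently, under* (2.4), *some predictor satisfies* (1.4) *for all arrays with $a_n/a\to1$ and $k_n=O(k)$ if and only if $m=o\{nH(a,k)\}$.*

The obstruction persists for fixed populations. Let $\mathbf q=(q_i)$ be a fixed positive sequence with $\sum_iq_i<1$, and define $a_n(\mathbf q)$ and $s_n(\mathbf q)$ by (1.2). Let $\mathcal P(\mathbf q)$ be the set of fixed populations with $p_{2i}=q_i$ for all $i$, equipped with the $\ell^1$ metric. Its members share a known part, which guarantees $a_n\ge a_n(\mathbf q)$ at every sample size, and are otherwise arbitrary.

THEOREM 2. *Suppose $(\log n)^3=O(a_n(\mathbf q))$. Then* (1.3) *holds for every $\mathbf p\in\mathcal P(\mathbf q)$. Some predictor satisfies* (1.4) *for every $\mathbf p\in\mathcal P(\mathbf q)$ if and only if*

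$$(2.5)\qquad m=o\left(\frac{n\{\log a_n(\mathbf q)\}^{3/2}}{(\log n)^{1/2}}\right).$$

*If* (2.5) *holds, $\widetilde Q_{n,m}$ is such a predictor. Otherwise every predictor fails on a residual subset of $\mathcal P(\mathbf q)$.*

The central limit theorem at the scale $s_n/n$ has a much shorter range.

THEOREM 3. *Suppose $s_n^2(\mathbf q)\asymp n^\gamma$ with $0<\gamma<1$. The following are equivalent.*

(a) $t^2n^{(1-\gamma)t^2}=O(1)$.

(b) *There is a predictor such that, for every $\mathbf p\in\mathcal P(\mathbf q)$, $n(T_n-Q_{n+m})/v_n\xrightarrow{\rm D}N(0,1)$ for some constants $v_n=v_n(\mathbf p)=O(s_n)$.*

(c) *There is a predictor satisfying* (1.5) *for every $\mathbf p\in\mathcal P(\mathbf q)$.*

*Under* (a), *the Good–Toulmin predictor $T_n=n^{-1}\sum_jj(-t)^{j-1}F_j$ satisfies* (1.5) *for every array with $n^\gamma=O(s_n^2)$. If also $a_n=o(n)$, it has the normal limit in* (b), *with*

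$$(2.6)\qquad v_n^2=\sum_i\big\{\lambda_i(1+t^2\lambda_i)e^{-(1-t^2)\lambda_i}+\lambda_i^2e^{-(1+t)\lambda_i}\big\}.$$

COROLLARY 1. *Suppose $t\ge a^{-1/3}$, where $a$ stands for $a_n$ in Theorem* 1(i) *and for $a_n(\mathbf q)$ in Theorem* 2. *Then Theorems* 1 *and* 2 *hold with $U_{n,m}/m$ in place of $Q_{n+m}$. The predictor* (2.3) *is replaced by $m^{-1}\sum_{l=0}^{m-1}\widetilde Q_{n,l}$, where $\widetilde Q_{n,0}=F_1/n$.*

REMARK 1. Under (2.2), $s_n/\log k_n\to\infty$, so Lemma 1(i) below gives the Lindeberg condition of [15]. Hence (1.3) holds whenever (2.2) holds and $a_n=o(n)$. This covers all populations in our lower bounds.

REMARK 2. Condition (a) is equivalent to

$$(1-\gamma)t^2\log n\le\log\log n-\log\log\log n+O(1).$$

The horizon for (1.5) is therefore $m\sim n[\log\log n/\{(1-\gamma)\log n\}]^{1/2}$, including the constant. We have not tried to match the constants $c$ and $C$ in Theorem 1.

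REMARK 3. Since $Q_{n+m}\le Q_n$, the lower bounds for (1.4) also rule out $T_n/Q_{n+m}\to1$. The upper bounds give this ratio consistency when $Q_{n+m}/Q_n$ is bounded away from zero in probability.

REMARK 4. The exponent $3/2$ arises as follows. A layer of species with mean count $L\asymp\log k$ can supply just one singleton on average, yet $L^{j-1}/j!$ species seen $j$ times. Its sampling noise hides the information that the higher $F_j$ carry about rarer species. Two sets of rare species that agree in $D\asymp\log a$ moments then remain indistinguishable with mean counts as large as $B\asymp(LD)^{1/2}$. Polynomials of degree $D$ resolve the endpoint of $[0,B]$ only to within $B/D^2\asymp1/H(a,k)$.

2.2. *Poisson mixtures and proofs of theorems.* Let $N_v$ be a unit-rate Poisson process independent of the draws. The $X_i(N_v)$ are then independent Poisson processes with rates $p_i$. Put

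$$A_n(t)=\sum_i\lambda_ie^{-(1+t)\lambda_i}.$$

We use five lemmas. The first two are elementary.

LEMMA 1. (i) *Let $\mathbf p$ be nonnegative with sum at most one, and let $k\ge k_n$ exceed a suitable absolute constant. At most $2k$ species have $\lambda_i>1$, and those with $\lambda_i>2\log k$ contribute at most $1$ to $s_n^2$. Hence $s_n^2\le3a_n\log k+1$.*

(ii) *For every population and $m\ge0$, $E\{nQ_{n+m}-A_n(t)\}^2\le s_n^2+1$. If $k_n\to\infty$, then $K_n/k_n\to1$ in probability.*

LEMMA 2. *Let $\xi(l)=\sum_if_i(X_i(l))$, where $\sum_i|f_i(0)|<\infty$ and the $f_i$ may depend on $n$. Suppose that, for each fixed $M$,*

$$\sup_{|v-n|\le M\sqrt n}\sqrt n\sum_ip_iE\big|f_i(X_i(N_v)+1)-f_i(X_i(N_v))\big|=O(\delta_n).$$

*Then $\xi(n)-\xi(N_n)=O_P(\delta_n)$.*

For the lower bounds, we describe a collection of species by a measure $\mu$. Here $\mu(d\lambda)$ is the expected number of singletons supplied by species with mean count in $d\lambda$. Let $\mu_0,\mu_1$ be nonzero, finitely supported measures on $(0,\infty)$, depending on $n$, and put $\nu=\mu_1-\mu_0$. Call the pair *matched* if

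$$(2.7)\qquad w_n:=\int(1+\lambda)e^\lambda\,d(\mu_0+\mu_1)=o(n),\qquad\int e^\lambda\,d\nu=o(\sqrt n),$$

$$(2.8)\qquad \sum_{j\ge0}\frac{(\int\lambda^jd\nu)^2}{(j+1)!\int\lambda^jd\mu_0}\to0 .$$

The next lemma is a form of the method of two fuzzy hypotheses [12]. Matching moments of Poisson mixtures is a standard tool in species problems [11, 13, 14]. The constructions specific to our problem are in Lemmas 4 and 5.

LEMMA 3. *Let $\mathbf r$ be a fixed nonnegative sequence with $\sum_ir_i<1$, $r_1=0$ and infinitely many zero entries. Let $(\mu_0,\mu_1)$ be matched, and let $S_n\ge1$ and $d_n$ satisfy*

$$s_n^2(\mathbf r)+\int(1+\lambda)\,d(\mu_0+\mu_1)=O(S_n),\qquad d_n\le\int e^{-t\lambda}d\nu,\qquad\frac{d_n}{\sqrt{S_n}}\to\infty .$$

*For every predictor there are indices $b=b_n\in\{0,1\}$ and an array with the following properties for large $n$.*

(i) *The population is obtained from $\mathbf r$ by placing total probability at most $2w_n/n$ on finitely many zero entries other than the first, and the remaining probability on species $1$.*

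(ii) *It satisfies $a_n=a_n(\mathbf r)+\mu_b(0,\infty)+o(d_n)$ and $s_n^2=O(S_n)$.*

(iii) $P\{n|T_n-Q_{n+m}|\ge d_n/3\}\ge1/2-o(1)$.

LEMMA 4. *Assume* (2.4), *and define $\varepsilon_n$ as in Theorem* 1 *with $C=102000$. There is a matched pair supported in $(0,\log k]$, with $w_n=O(k)$ and $\mu_b(0,\infty)=a+O(1)$ for $b=0,1$, such that*

$$\int e^{-u\lambda}d\nu\ge16\varepsilon_na\,I\{t/2\le u\le t\}\qquad\text{for all }u\ge0 .$$

LEMMA 5. *Suppose $0<\gamma<1$ and $t^2n^{(1-\gamma)t^2}\to\infty$. There is a matched pair with $\int(1+\lambda)\,d(\mu_0+\mu_1)=O(n^\gamma)$ and $n^{-\gamma/2}\int e^{-t\lambda}d\nu\to\infty$.*

The lemmas and Theorem 1 hold along any subsequence of sample sizes, with the same proofs.

PROOF OF THEOREM 1. (i) Write $a=a_n$, $\ell=\log k_n$ and $H=H(a_n,k_n)$. By (2.2) and Lemma 1,

$$(2.9)\qquad nQ_{n+m}=A_n(t)+O_P(a^{2/3}),\qquad nQ_n=a+O_P(a^{2/3}).$$

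First let $\kappa\le H/500$ be nonrandom, and let $g_j$ be any numbers with $|g_j|\le\kappa^j/j!$. Set $f(0)=0$, $f(j)=jg_{j-1}$ and $G(\lambda)=\sum_{j\ge0}g_j\lambda^j/j!$. We claim that

$$(2.10)\qquad \xi(n):=\sum_if(X_i(n))=\sum_i\lambda_ie^{-\lambda_i}G(\lambda_i)+O_P(a^{3/4}).$$

If $Y$ is Poisson with mean $\lambda$, then $Ef(Y)=\lambda e^{-\lambda}G(\lambda)$. The inequalities $(j+1)^2\le8^j$ and $\sum_j(x^j/j!)^3\le e^{3x}$ give

$$Ef^2(Y)\le\lambda e^{-\lambda}\Phi(\lambda),\qquad Ef^2(Y+1)\le e^{-\lambda}\Phi(\lambda),\qquad\Phi(\lambda)=\exp\{6(\kappa^2\lambda)^{1/3}\}.$$

The bound on $\kappa$ implies $\log\Phi(\lambda)\le\frac16(\log a)\{\lambda/(4\ell)\}^{1/3}$. Thus $\Phi(\lambda)\le a^{1/6}$ for $\lambda\le4\ell$. Since $\log a\le\ell$, we also have $\Phi(\lambda)\le e^{\lambda/24}$ for $\lambda>4\ell$.

Let $|v-n|\le M\sqrt n$ and $\lambda_i'=vp_i$. For large $n$, $e^{-\lambda_i'}\le2e^{-\lambda_i}$ whenever $\lambda_i'\le4\ell$, and at most $2k_n$ species have $\lambda_i'>4\ell$. Hence, uniformly in such $v$,

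$$V(v):=\sum_i\lambda_i(1+\lambda_i')e^{-\lambda_i'}\Phi(\lambda_i')=O(\ell a^{7/6})+o(1)=O(a^{3/2}).$$

The variance of $\xi(N_n)$ is at most $V(n)$. By the Cauchy–Schwarz inequality, the quantity in Lemma 2 is at most $\sup_v\{2V(v)\}^{1/2}$. This proves (2.10).

The predictor (2.3) equals $\xi(n)/n$ for

$$g_j=(-t)^j\int_0^{\kappa/t}e^{-u}\frac{u^j}{j!}\,du ,$$

and these coefficients satisfy $|g_j|\le\kappa^j/j!$. As in [10], the bias is controlled by the Bessel function $J_0$. Termwise integration gives

$$G(\lambda)=\int_0^{\kappa/t}e^{-u}J_0(2\sqrt{t\lambda u})\,du,\qquad e^{-t\lambda}=\int_0^\infty e^{-u}J_0(2\sqrt{t\lambda u})\,du .$$

Since $|J_0|\le1$, we have $|G(\lambda)-e^{-t\lambda}|\le e^{-\kappa/t}$. By (2.9) and (2.10), the prediction error divided by $Q_n$ is $O_P(e^{-\kappa/t}+a^{-1/4})$.

It remains to allow the data-driven $\kappa$. Taking $g_j=I\{j=0\}$ in (2.10) gives $F_1/a\to1$ in probability, and Lemma 1 gives $K_n/k_n\to1$. With probability tending to one, $\kappa$ is therefore one of the at most four powers of $2$ in $[H/4000,H/500]$. Applying the preceding bound to each proves (i) with $c=1/4000$.

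(ii) Apply Lemma 3 to the pair in Lemma 4, with $\mathbf r=0$, $S_n=a^{4/3}$ and $d_n=4\varepsilon_na$. Its hypotheses hold because $a\log k=O(a^{4/3})$ and $d_n\ge4a^{3/4}$. The resulting array has $a_n/a\to1$ and $k_n\le1+2w_n=O(k)$. By (2.9), $nQ_n/a\to1$ in probability, so Lemma 3(iii) gives the lower bound.

For the last assertion, sufficiency follows from (i). If $m\ne o\{nH(a,k)\}$, then $\varepsilon_n$ is bounded away from zero along a subsequence, and (ii) applies there. □

PROOF OF THEOREM 2. Every $\mathbf p\in\mathcal P(\mathbf q)$ has $a_n\ge a_n(\mathbf q)$ and $k_n\le n$. Also $a_n=o(n)$, by dominated convergence. Remark 1 gives (1.3), and Theorem 1(i) gives the sufficiency of (2.5).

Suppose (2.5) fails, and fix a predictor. Take $a=a_n(\mathbf q)$ and $k=n$. There are $\varepsilon>0$ and an infinite set $\mathcal N$ such that $\varepsilon_n\ge\varepsilon$ for $n\in\mathcal N$. Define

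$$\mathcal O_n=\big\{\mathbf p\in\mathcal P(\mathbf q):P_{\mathbf p}\{|T_n-Q_{n+m}|>\varepsilon Q_n/2\}>1/3\big\}.$$

For any given sequence of $n+m$ labels, its probability and the values of $Q_n$ and $Q_{n+m}$ are continuous in $\mathbf p$. By Fatou's lemma the probability defining $\mathcal O_n$ is lower semicontinuous, so $\mathcal O_n$ is open.

The populations $\mathbf p'$ with $p_1'>0$ and finitely many nonzero odd entries are dense in $\mathcal P(\mathbf q)$. Given one, let $\mathbf r$ be $\mathbf p'$ with its first entry set to zero. Then $a_n(\mathbf r)=a+o(1)$, and $s_n^2(\mathbf r)=O(a^{4/3})$ by Lemma 1(i).

Apply Lemmas 3 and 4 along $\mathcal N$, with $S_n=a^{4/3}$ and $d_n=4\varepsilon a$. They give $\mathbf p_n\in\mathcal P(\mathbf q)$ with $\mathbf p_n\to\mathbf p'$. Under $\mathbf p_n$, $nQ_n/a\to2$ in probability, and $n|T_n-Q_{n+m}|\ge4\varepsilon a/3$ with probability at least $1/2-o(1)$. So $\mathbf p_n\in\mathcal O_n$ for large $n\in\mathcal N$.

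Thus $\bigcup_{n\in\mathcal N,\,n\ge n_0}\mathcal O_n$ is open and dense for each $n_0$. Since $\mathcal P(\mathbf q)$ is complete, Baire's theorem shows that the intersection of these sets is a dense $G_\delta$. Property (1.4) fails at each of its points. □

PROOF OF THEOREM 3. Assume (a), and consider an array with $n^\gamma=O(s_n^2)$. Put $L=(1-\gamma)\log n$ and $L'=L+\log L$. Then $t^2\log L\to0$, so $t^2e^{t^2L'}=O(1)$. Separating the cases $t^2\lambda\le1$ and $t^2\lambda>1$ gives

$$\sup_{0\le\lambda\le L'}\frac{(1+t^2\lambda)e^{t^2\lambda}}{1+\lambda}\le\max(2e,\,2t^2e^{t^2L'})=O(1).$$

For large $n$ the function $(1+t^2\lambda)e^{-(1-t^2)\lambda}$ is decreasing. Species with $\lambda_i>L'$ therefore contribute $O\{n(1+L')e^{-L'}\}=O(n^\gamma)$ to the first part of (2.6). It follows that

$$a_n\le v_n^2=O(s_n^2).$$

Let $f(j)=j(-t)^{j-1}$ and

$$Y_i=f(X_i(N_n))-\lambda_iI\{X_i(N_{n+m})=0\}.$$

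The two terms have the same mean $\lambda_ie^{-(1+t)\lambda_i}$, and their product is zero. Hence the $Y_i$ are independent and centered, and a direct calculation gives $\sum_iEY_i^2=v_n^2$.

For $Y$ Poisson with mean $\lambda$,

$$E|f(Y+1)|+E|f(Y)|=(1+t\lambda+\lambda)e^{-(1-t)\lambda}.$$

Apply Lemma 2 to $f$ at sample size $n$, and to $f_i(j)=\lambda_iI\{j=0\}$ at sample size $n+m$. Since $t\to0$, we obtain

$$n(T_n-Q_{n+m})=\sum_iY_i+O_P(\delta_n),\qquad\delta_n=n^{-1/2}\sum_i\lambda_i(1+\lambda_i)e^{-3\lambda_i/4}.$$

Split the last sum at $\lambda_i=x$. The Cauchy–Schwarz inequality and $\sum_i\lambda_i=n$, applied to the upper part, give

$$\delta_n\le(1+x)e^{x/4}a_n/\sqrt n+\sqrt{a_n}\,\sup_{\lambda>x}(1+\lambda)e^{-\lambda/4}.$$

So $\delta_n=O(v_n)$, which proves (1.5). If $a_n=o(n)$, letting $n\to\infty$ and then $x\to\infty$ gives $\delta_n=o(v_n)$.

By Lemma 1(i), $v_n^2\ge a_n$ is at least of order $n^\gamma/\log n$. Also $|f|\le1$ for $t\le1/2$. For each $\varepsilon>0$ and large $n$, therefore,

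$$\sum_iEY_i^2I\{|Y_i|>\varepsilon v_n\}\le n\sup_{\lambda>\varepsilon v_n}\lambda e^{-\lambda}\to0 .$$

Lindeberg's theorem gives the normal limit. Every member of $\mathcal P(\mathbf q)$ has $n^\gamma=O(s_n^2)$ and $a_n=o(n)$, so (a) implies (b). Clearly (b) implies (c).

If (a) fails, Lemma 5 applies along an infinite set $\mathcal N$. Fix a predictor and an integer $M$, and repeat the category argument of Theorem 2 with

$$\mathcal O_n=\big\{\mathbf p\in\mathcal P(\mathbf q):P_{\mathbf p}\{n|T_n-Q_{n+m}|>Ms_n\}>1/3\big\}.$$

These sets are open because $s_n$ is continuous in $\mathbf p$. Their tail unions are dense by Lemma 3, with $S_n=n^\gamma$ and $d_n=\int e^{-t\lambda}d\nu$, since the resulting populations have $s_n=O(n^{\gamma/2})=o(d_n)$. Intersecting the residual sets over $M$ gives a population for which (1.5) fails. Thus (c) implies (a). □

PROOF OF COROLLARY 1. The variable $U_{n,m}-\sum_{l=0}^{m-1}Q_{n+l}$ is a sum of martingale differences, with variance at most $mEQ_n\le ta_n$. Put $\psi(\lambda)=m^{-1}\sum_{l=0}^{m-1}e^{-l\lambda/n}$. By Lemma 1(ii),

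$$E\Big\{\frac{nU_{n,m}}m-\sum_i\lambda_ie^{-\lambda_i}\psi(\lambda_i)\Big\}^2\le2(s_n^2+1+a_n/t).$$

The right side is $O(a^{4/3})$ in each application above. We may therefore replace $e^{-t\lambda}$ by $\psi(\lambda)$ in those proofs and in the proof of Lemma 3.

For the upper bound, the averaged coefficients still satisfy $|g_j|\le\kappa^j/j!$, and their generating function is within $e^{-\kappa/t}$ of $\psi$. For the lower bound, at least a quarter of the values $l/n$ lie in $[t/2,t]$. Lemma 4 then gives $\int\psi\,d\nu\ge4\varepsilon_na$, which is the separation that was used. □

**3. Examples.** In the first three examples $\mathbf q$ is scaled to have sum $1/2$. In each of them, (1.3) holds throughout $\mathcal P(\mathbf q)$.

EXAMPLE 1 (*Pareto tails*). Let $q_i\propto i^{-1/\gamma}$ with $0<\gamma<1$. As in Example 1 of [15], $a_n(\mathbf q)\asymp s_n^2(\mathbf q)\asymp n^\gamma$. Over $\mathcal P(\mathbf q)$, (1.4) is attainable exactly when $m=o(n\log n)$. The precision (1.5) is lost already at the $o(n)$ horizon of Remark 2.

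EXAMPLE 2 (*Lognormal and related tails*). Let $q_i\propto\exp\{-(\log i)^\beta\}$ with $\beta>1$, and put $i_0=\exp\{(\log n)^{1/\beta}\}$. For $i>i_0$ we have $nq_i=O\{(i_0/i)^2\}$, so $a_n(\mathbf q)\le k_n(\mathbf q)=O(i_0)$. The number of $i$ with $0\le(\log i)^\beta-\log n\le1$ is of order $i_0(\log n)^{1/\beta-1}$. Hence $\log a_n(\mathbf q)\sim(\log n)^{1/\beta}$, and (2.5) becomes

$$m=o\big\{n(\log n)^{(3-\beta)/(2\beta)}\big\}.$$

For $\beta=2$ the horizon is $n(\log n)^{1/4}$. The effect of doubling the sample can be predicted throughout $\mathcal P(\mathbf q)$, in the sense of (1.4), if and only if $\beta<3$.

EXAMPLE 3 (*Stretched exponential tails*). Let $q_i\propto\exp(-i^\beta)$ with $0<\beta\le1/4$. For $u\ge1$, the number of $i$ with $u\le i^\beta<u+1$ is of order $u^{1/\beta-1}$. Thus $a_n(\mathbf q)\asymp(\log n)^{1/\beta-1}$ and $k_n(\mathbf q)\asymp(\log n)^{1/\beta}$. The horizon in (2.5) is

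$$n(\log\log n)^{3/2}/(\log n)^{1/2}=o(n).$$

Good's estimator is asymptotically normal and ratio consistent on all of $\mathcal P(\mathbf q)$. Yet no predictor satisfies (1.4) on this class when the sample is enlarged by one percent.

EXAMPLE 4 (*The role of $k_n$*). For the population $2\mathbf q$ in Example 2 or 3, $\log k_n\asymp\log a_n$. Theorem 1(i) shows that $\widetilde Q_{n,m}$ then satisfies (1.4) for all $m=o(n\log a_n)$, without knowing the population. The shorter horizons above are forced by other members of $\mathcal P(\mathbf q)$, which at infinitely many sample sizes have far more observed species than singletons.

## APPENDIX: PROOFS OF LEMMAS

PROOF OF LEMMA 1. (i) A species with $\lambda_i>1$ contributes more than $1/2$ to $k_n$. With $\ell=\log k$, the species with $\lambda_i>2\ell$ thus contribute at most $2k\cdot2\ell(1+2\ell)k^{-2}\le1$ to $s_n^2$. The others contribute at most $(1+2\ell)a_n$.

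(ii) Since $e^p(1-p)\ge1-p^2$,

$$\text{(A.1)}\qquad0\le e^{-lp}-(1-p)^l\le lp^2e^{-lp}\le\min(p,1/l).$$

Hence $|nEQ_{n+m}-A_n(t)|\le1$ and $|EK_n-k_n|\le1$. The indicators $I\{X_i(l)=0\}$ are negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Therefore $\operatorname{Var}(nQ_{n+m})\le s_n^2$ and $\operatorname{Var}K_n\le EK_n$, which proves (ii). Together with $e^{-(n-1)p}-e^{-np}\le1/(n-1)$, (A.1) also gives the relation $EF_1=a_n+O(1)$ stated after (1.2). □

PROOF OF LEMMA 2. We use the coupling in Lemma 3 of [15]. The $n$th arrival time of $N$ has mean and variance $n$. It therefore lies in $[n-M\sqrt n,n+M\sqrt n]$ with probability at least $1-M^{-2}$. On this event, $|\xi(n)-\xi(N_n)|$ is at most the total variation of $v\mapsto\xi(N_v)$ over that interval. The expected total variation is

$$\int_{n-M\sqrt n}^{n+M\sqrt n}\sum_ip_iE\big|f_i(X_i(N_v)+1)-f_i(X_i(N_v))\big|\,dv=O(\delta_n).$$

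Markov's inequality completes the proof. □

PROOF OF LEMMA 3. *The priors.* Note that $d_n=O(S_n)$ and $w_n\ge d_n\to\infty$. Let $G_b(d\lambda)=\lambda^{-1}e^\lambda\mu_b(d\lambda)$. Reserve $N$ zero entries of $\mathbf r$ other than the first, where the integer $N=N(n)$ is as large as we need. Under prior $b$, these entries independently receive a value $\lambda_i$ from the subprobability $G_b/N$, and the value $0$ with the remaining probability.

Let $W$ be the sum of these values. It has mean $\int e^\lambda d\mu_b$ and variance at most $\int\lambda e^\lambda d\mu_b$. Put $W_0=\int e^\lambda d\mu_0$. By (2.7), under both priors,

$$\text{(A.2)}\qquad P(W>2w_n)\le1/w_n\to0,\qquad W-W_0=o_P(\sqrt n).$$

If $W\le2w_n$, give the reserved species the probabilities $\lambda_i/n$. Otherwise give them probability zero. Species $1$ receives the remainder, which is bounded away from zero.

*The two laws of the sample.* Condition on the values $\lambda_i$, with $W\le2w_n$. The total count of the reserved species is binomial $(n,W/n)$. Its total variation distance from the Poisson law with mean $W$ is at most $W/n$, by [1]. At this cost we may replace their counts by independent Poisson variables with means $\lambda_i$.

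Put $R=\sum_ir_i$. Each remaining draw comes from $\mathbf r/R$ with probability $R/(1-W/n)$, and is species $1$ otherwise. Replacing $W$ by $W_0$ here costs $O\{(W-W_0)^2/n^2\}$ in chi-square divergence per draw, and nothing if $R=0$. The total variation cost is thus $O(|W-W_0|/\sqrt n)$. Given all counts, the order of the draws is uniform.

By (A.2), up to $o(1)$ in total variation, the sample is therefore obtained from $N$ independent mixed Poisson counts by a randomization that does not depend on $b$. Each count equals $j+1\ge1$ with probability $\int\lambda^jd\mu_b/\{N(j+1)!\}$.

Let $\chi_n$ denote the sum in (2.8). For fixed $n$, the chi-square divergence between the two laws of one count is $\chi_n/N+O(N^{-2})$, where the second term comes from the count zero. For $N$ large enough, the divergence between the product laws is at most $\exp(\chi_n+1/n)-1\to0$. Hence the total variation distance between the two marginal laws of the sample tends to zero.

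*The two targets.* If $|\psi(\lambda)|\le1+\lambda$, the sum of $\lambda_ie^{-\lambda_i}\psi(\lambda_i)$ over the reserved entries has mean $\int\psi\,d\mu_b$. Its variance is at most $\int\lambda e^{-\lambda}\psi^2d\mu_b=O(S_n)$. We use this for $\psi=1$, $1+\lambda$ and $e^{-t\lambda}$. Species $1$ contributes $o(1)$ to the corresponding sums.

Choose $e_n$ with $\sqrt{S_n}=o(e_n)$ and $e_n=o(d_n)$. With prior probability tending to one, $W\le2w_n$ and the quantities $a_n$, $s_n^2$ and $A_n(t)$ are within $e_n$ of

$$a_n(\mathbf r)+\mu_b(0,\infty),\qquad s_n^2(\mathbf r)+\int(1+\lambda)\,d\mu_b,\qquad c_b:=\sum_inr_ie^{-(n+m)r_i}+\int e^{-t\lambda}d\mu_b ,$$

respectively. Call such a population typical. It satisfies (i) and (ii). By Lemma 1(ii), $|nQ_{n+m}-c_b|\le2e_n$ with probability tending to one, uniformly over typical populations.

Consider the test that selects the $c_b$ nearer to $nT_n$. Since $c_1-c_0\ge d_n$, it is correct for large $n$ whenever $|nQ_{n+m}-c_b|\le2e_n$ and $n|T_n-Q_{n+m}|<d_n/3$. Its two error probabilities sum to $1-o(1)$. Hence (iii) holds for some $b$ and some typical population. □

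PROOF OF LEMMA 4. *A signed measure with vanishing moments.* Write $\ell=\log k$, $H=H(a,k)$ and $D=\lceil2\log a\rceil$. Take the nodes $y_0=0$, $y_1=1/2$ and $y_l=(l-1)^2$ for $2\le l\le D$. Give them the weights

$$\omega_0=1,\qquad\omega_l=-\prod_{1\le j\le D,\,j\ne l}\frac{y_j}{y_j-y_l}\quad(1\le l\le D).$$

These are proportional to the coefficients of the divided difference of order $D$. Hence $\sum_l\omega_ly_l^j=0$ for $0\le j<D$.

Euler's product for the sine gives $\prod_{j\ge1}\{1-1/(2j^2)\}^{-1}<3$ and $\prod_{j\ge1,j\ne i}|1-i^2/j^2|=1/2$. Thus $|\omega_1|<3$ and $|\omega_{i+1}|\le2/(2i^2-1)\le2/i^2$, so

$$\text{(A.3)}\qquad\sum_l|\omega_l|\le8,\qquad\sum_ly_l|\omega_l|\le2D .$$

Let $E_1,E_2,\dots$ be independent standard exponential variables. Partial fractions give

$$\Psi(u):=\sum_{l=0}^D\omega_le^{-uy_l}=P\Big\{\sum_{l=1}^DE_l/y_l\le u\Big\},\qquad u\ge0 .$$

In particular, $\Psi$ is nonnegative and increasing.

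To bound it below, let $0<u\le1$ and $R=\lceil16/u\rceil$, and note that $y_l\ge l^2/4$. By Markov's inequality, $\sum_{l>R}4E_l/l^2\le u/2$ with probability at least $1/2$. If $E_l\le l^2/R^2$ for all $l\le R$, the first $R$ terms sum to at most $4/R\le u/2$. Therefore

$$\text{(A.4)}\qquad\Psi(u)\ge\frac12\prod_{l=1}^R\frac{l^2}{2R^2}\ge\frac12(2e^2)^{-R}\ge e^{-3R}\ge e^{-51/u}.$$

*The pair.* Put

$$h=\min\{1/t,\,1/(1000H)\},\qquad\sigma=\sum_{l=0}^D\omega_l\delta_{h(1+y_l)},\qquad L=\ell/4,\qquad\theta=I\{a>k^{1/4}\}.$$

The measure $\sigma$ annihilates polynomials of degree less than $D$. For large $n$ it is supported in $(0,B]$, where

$$B=hD^2\le(\ell\log a)^{1/2}/100\le\ell/100 .$$

If $\theta=1$, then $\ell<4\log a$, so $B\le(\log a)/50$ and $h\le1/(125\ell)$.

Let $\sigma_\pm$ be the positive and negative parts of $\sigma$, which have equal masses. Then $Z=\int e^{-\theta\lambda}d\sigma_+$ lies in $[1/2,4]$. Define

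$$\mu_1=\frac aZe^{-\theta\lambda}\sigma_++\delta_L,\qquad\mu_0=\frac aZe^{-\theta\lambda}\sigma_-+\delta_L .$$

The atom at $L$ is the layer described in Remark 4.

*Condition* (2.7). If $\theta=0$, then $w_n=O(\ell ae^B+\ell e^L)=O(\ell k^{0.26})=o(\sqrt n)$. If $\theta=1$, then $\int e^\lambda d\nu=(a/Z)\int d\sigma=0$. In that case $hD=O(1)$, so (A.3) gives $w_n=O(a+\ell k^{1/4})=o(n)$. In both cases (2.7) holds and $w_n=O(k)$.

*Condition* (2.8). Expanding $e^{-\theta\lambda}$ and discarding the vanishing moments, we find

$$\Big|\int\lambda^je^{-\theta\lambda}d\sigma\Big|\le8\sum_{i\ge0:\,i+j\ge D}\frac{\theta^iB^{i+j}}{i!}\le8e^{-D}(eB)^je^{e\theta B}.$$

The case $j=0$ shows that both total masses are $a+O(1)$. Since $\int\lambda^jd\mu_0\ge L^j$, the sum in (2.8) is at most

$$256a^2\exp\{-2D+2e\theta B+e^2B^2/L\}\le256/a\to0 .$$

*Separation.* For $u\ge0$,

$$\int e^{-u\lambda}d\nu=\frac aZe^{-(u+\theta)h}\Psi((u+\theta)h)\ge0 .$$

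Let $t/2\le u\le t$. Since $th\le1$ and $1/(th)\le1+1000H/t$, (A.4) bounds this expression below by

$$\frac a{4e^2}\Psi(th/2)\ge\frac a{4e^2}\exp\{-102(1+1000H/t)\}\ge16\varepsilon_na .\qquad\square$$

PROOF OF LEMMA 5. Put $S=n^\gamma$, $L=\log(n/S)$ and $\Lambda=L-\log L$. Let

$$t_0=\min\{t,(\log L/L)^{1/2}\},\qquad x=t_0^2\Lambda,\qquad R=t_0^2e^x .$$

Since $t_0^2(L-\Lambda)\to0$, the hypothesis gives $R\to\infty$. Also $x\le\log L$.

Set $J=\lceil2x\rceil$, $h=1/(J+1)$, $h'=\min(h,1/t)$ and $\eta=t_0\Lambda/h$. Define a signed measure $\sigma$ on $\{h'+lh:0\le l\le J\}\subset(0,1]$ by

$$\text{(A.5)}\qquad\int e^{z\lambda}d\sigma=e^{h'z}\sum_{l=0}^J\frac{\{\eta(1-e^{hz})\}^l}{l!}.$$

Its total variation is at most $(1+2\eta)^J=\exp\{O((\log L)^2)\}=n^{o(1)}$.

The Taylor coefficients of $e^{hz}-1$ are dominated by those of $hze^{hz}$. The coefficients of (A.5) are therefore dominated in absolute value by those of $e^{(\eta h+1)z}$. That is,

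$$\text{(A.6)}\qquad\Big|\int\lambda^jd\sigma\Big|\le(t_0\Lambda+1)^j,\qquad j\ge0 .$$

Next, $x'=\eta(1-e^{-ht_0})$ satisfies $x-t_0\le x'\le x$. By Markov's inequality, a Poisson variable with mean $x'$ is at most $J$ with probability at least $1/2$. Since $t\ge t_0$ and $h't\le1$, for large $n$,

$$\text{(A.7)}\qquad\int e^{-t\lambda}d\sigma\ge e^{-1}\sum_{l=0}^J\frac{(x')^l}{l!}\ge\frac{e^x}6 .$$

Define $\zeta>0$ by $\zeta^2=St_0^2e^{-x}R^{-1/2}$, and set

$$\mu_1=\zeta\sigma_++(S/\Lambda)\delta_\Lambda,\qquad\mu_0=\zeta\sigma_-+(S/\Lambda)\delta_\Lambda .$$

The measure $\zeta|\sigma|$ is supported in $(0,1]$ and has mass at most $n^{\gamma/2+o(1)}$, which is both $o(S)$ and $o(\sqrt n)$. The common atom contributes $O(Se^\Lambda)=O(n/L)$ to $w_n$. This gives (2.7) and $\int(1+\lambda)\,d(\mu_0+\mu_1)=O(S)$.

Let $y=(t_0\Lambda+1)^2/\Lambda$, so that $x\le y=x+o(1)$. By (A.6), the sum in (2.8) is at most

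$$\frac{\zeta^2\Lambda}S\sum_{j\ge0}\frac{y^j}{(j+1)!}\le\frac{\zeta^2\Lambda}S\cdot\frac{2e^x}x=2R^{-1/2}\to0 .$$

Finally, (A.7) gives $S^{-1/2}\int e^{-t\lambda}d\nu\ge R^{1/4}/6\to\infty$. □
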